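# A SHORT PROOF OF THE LARGE SYSTEM THEOREM BEHIND AMBGAMP, WITH A CORRECTION TO ITS MEAN ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

AMBGAMP is a variant of Generalized Approximate Message Passing (GAMP) due to Thomas, Zhao and Slock. Its large system analysis rests on one theorem, a deterministic equivalent for the inverse of a positive definite matrix plus a sum of independent rank-one matrices. We give a short proof for columns with covariances of norm $O(1/N)$ and concentrated quadratic forms, which includes the original setting of Wagner et al. The proof starts from the deterministic equivalent and exchanges its summands for the random ones, one at a time. No stability analysis of the fixed point equations is needed. For Gaussian priors and noise, and rows of this type with diagonal covariances, we deduce that the AMBGAMP variances predict the optimal Mean Squared Error (MSE). We also show that the mean subsystem with exact minimization, which was asserted to converge, can diverge for a $2\times2$ matrix, and we give two remedies under stated conditions.

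## 1. INTRODUCTION

In the Gaussian linear model $y=Ax+v$, the Linear Minimum MSE (LMMSE) estimate and its error variances require a matrix inversion. AMBGAMP [1] replaces the inversion by two recursions, one for means and one for variances. The accuracy of the variances is derived from Theorem 1 of [1], the only numbered theorem of that paper, which is quoted from Wagner, Couillet, Debbah and Slock [2]. This is the theorem that we reprove.

The closest earlier approaches are the following. 1) Leave-one-out arguments [2], [3] show that the random inverse nearly solves a system of $M$ equations, and must then show that near solutions are close to the exact one. Louart [3] combines this with replacements of whole covariance classes, and obtains sharper and more general bounds than ours at much greater length. 2) Yaskov [4] has a short proof for identically distributed isotropic columns, where the system reduces to one quadratic equation. 3) Cheng and Montanari [5] interpolate between the deterministic and the random inverse for identically distributed columns, with a coefficient adapted along the way to produce a martingale.

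Adding rank-one terms successively goes back to Marchenko and Pastur [6], and exchanging summands to Lindeberg [7]. Our observation is that the coefficients of the interpolation can be frozen at the exact fixed point. The mismatch in one exchange is then an instance of the error already accumulated, so a scalar recursion finishes the estimate.

### 1.1. Contributions of this paper

- We prove the deterministic equivalent (Theorem 1) under hypotheses weaker than those of [2]. The proof, in Section 5.1, uses two inversion identities, one recursion and the bounded differences inequality.
- For Gaussian priors and noise, we deduce the large system optimality of the variances when the rows of $A$ satisfy these hypotheses and have diagonal covariances (Corollary 1). The proof accounts for the dependence of the variances on $A$, which [1] passes over.
- The convergence claim of [1, Sec. 7] for the means, with exact minimization, cannot be reproved because it is false (Proposition 1).
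- We prove convergence of the means for two modifications (Proposition 2). One uses a prescribed gradient step, in the Gaussian case. The other reorders two updates, with frozen variances and denoiser slopes bounded away from $0$ and $1$. We do not settle the line search version.

## 2. SYSTEM MODEL

Let $A\in\mathbb R^{M\times N}$. The vectors $x$ and $v$ are independent, with independent centered Gaussian entries whose variances form the positive vectors $\sigma_x^2$ and $\sigma_v^2$. As in [1], $a.b$ and $a./b$ are entrywise operations, $D(a)$ is the diagonal matrix with diagonal $a$, and $S=A.A$. The norm $\|\cdot\|$ of a matrix is the spectral norm.

The variance subsystem of AMBGAMP is

$$\begin{aligned}
\mathbf 1./\tau_x^t&=\mathbf 1./\sigma_x^2+\mathbf 1./\tau_r^{t-1}, &\tau_p^t&=S\tau_x^t,\\
\mathbf 1./\tau_s^t&=\sigma_v^2+\tau_p^t, &\mathbf 1./\tau_r^t&=S^T\tau_s^t .
\end{aligned}\tag{1}$$

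For the mean subsystem we assume that $A$ has no zero row or column. It first updates an auxiliary vector $u$ using a quadratic cost with gradient and Hessian

$$\begin{aligned}
g^t(u)&=(u-\hat x^{t-1})./\tau_r^{t-1}+A^T\big((Au-\hat z^{t-1})./\tau_p^{t-1}\big),\\
\mathcal H^t&=D(\mathbf 1./\tau_r^{t-1})+A^TD(\mathbf 1./\tau_p^{t-1})A .
\end{aligned}$$

The *exact update*, analyzed in [1, Sec. 7], solves $g^t(u^t)=0$. The *gradient update* is $u^t=u^{t-1}-\eta^tg^t(u^{t-1})$, where [1, Alg. 2] selects $\eta^t$ by line search. The remaining steps are

$$\begin{aligned}
r^t&=u^t+\tau_r^{t-1}.A^Ts^{t-1}, &\hat x^t&=\tau_x^t.r^t./\tau_r^{t-1},\\
p^t&=Au^t-\tau_p^t.s^{t-1}, &\hat z^t&=p^t+\tau_p^t.\tau_s^t.(y-p^t),\\
s^t&=s^{t-1}+(\hat z^t-Au^t)./\tau_p^t .
\end{aligned}\tag{2}$$

The vectors $u,\hat x,\hat z,s$ start at zero, and $\tau_r^0=\mathbf 1$, $\tau_p^0=\mathbf 1$. In non-Gaussian models, the maps $r\mapsto\hat x$ and $p\mapsto\hat z$ become nonlinear entrywise denoisers.

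## 3. FIXED POINTS AND LMMSE

We recall the computation of [1, Sec. 4]. At a fixed point, the update of $s$ gives $\hat z=Au$, and then $g(u)=0$ gives $u=\hat x$. The other equations reduce to $\hat x./\sigma_x^2=A^Ts$ and $\sigma_v^2.s=y-A\hat x$. Hence

$$\hat x=\Sigma A^T(y./\sigma_v^2),\qquad \Sigma=\big(A^TD(\mathbf 1./\sigma_v^2)A+D(\mathbf 1./\sigma_x^2)\big)^{-1}.\tag{3}$$

This is the LMMSE estimate, and $\Sigma$ is its error covariance.

## 4. CONVERGENCE OF THE VARIANCES

One lemma handles both (1) and the equations of Theorem 1. Its conclusions are known [2], [8, Thm. 1], and the scaling argument follows Yates [9].

**Lemma 1.** *Let $D_N\succ0$ and $\Theta_1,\dots,\Theta_M\succeq0$. For $e\in[0,\infty)^M$ put*

$$T(e)=\Big(D_N+\sum_i\frac{\Theta_i}{1+e_i}\Big)^{-1},\qquad F_k(e)=\operatorname{tr}\Theta_kT(e).$$

*Then $F$ has a unique nonnegative fixed point, and its iterates converge to it from every nonnegative start.*

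*Proof.* All $F_k$ take values in $[0,L]$, where $L=\max_k\operatorname{tr}\Theta_kD_N^{-1}$. Let $\delta=\delta(e,e')$ be the least number such that all ratios $(1+e_k)/(1+e_k')$ and their reciprocals are at most $1+\delta$. Then $T(e)\preceq(1+\delta)T(e')$, so

$$\frac{1+F_k(e)}{1+F_k(e')}\le1+\frac{L}{1+L}\,\delta .$$

By symmetry, $F$ shrinks $\delta$ by the factor $L/(1+L)$, which gives uniqueness. On $[0,L]^M$ we have $\|e-e'\|_\infty\le(1+L)\delta$, so the iterates form a Cauchy sequence. Its limit is a fixed point by continuity. ∎

Take $D_N=D(\mathbf 1./\sigma_x^2)$, $\Theta_k=D(S_{k,:})/\sigma_{vk}^2$ and $e^t=\tau_p^t./\sigma_v^2$. Then (1) reads

$$D(\tau_x^{t+1})=T(e^t),\qquad e^{t+1}=F(e^t).\tag{4}$$

Thus $(\tau_x^t,\tau_s^t)$ converges to a unique limit $(\tau_x,\tau_s)$ for every matrix $S$ with nonnegative entries.

## 5. LARGE SYSTEM ANALYSIS BY EXCHANGE OF SUMMANDS

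Let $x_1,\dots,x_M$ be independent random vectors in $\mathbb C^N$ with $\mathbb E\,x_ix_i^H=\Theta_i$, and let $Y_N=\sum_id_ix_ix_i^H$. The weights $d_i$ and the matrices $D_N,Q_N$ are deterministic. For a constant $c\ge1$ independent of $N$, assume:

- **(A1)** $M\le cN$, $\ \|Q_N\|\le c$, $\ 0\le d_i\le c$, and $D_N\succeq I/c$.
- **(A2)** $\|\Theta_i\|\le c/N$ for all $i$.
- **(A3)** $\varepsilon_N:=\max_i\sup_{\|B\|\le1}\mathbb E\,|x_i^HBx_i-\operatorname{tr}\Theta_iB|\to0$, where $B$ is deterministic.

**Theorem 1.** *Under (A1)–(A3), the equations*

$$T_N=\Big(D_N+\sum_{i=1}^M\frac{d_i\Theta_i}{1+e_i}\Big)^{-1},\qquad e_k=d_k\operatorname{tr}\Theta_kT_N\tag{5}$$

*have a unique nonnegative solution, which fixed point iteration finds. As $N\to\infty$,*

$$\frac1N\operatorname{tr}Q_N(Y_N+D_N)^{-1}-\frac1N\operatorname{tr}Q_NT_N\longrightarrow0\quad\text{almost surely}.\tag{6}$$

### 5.1. Proof of Theorem 1

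Absorb $\sqrt{d_i}$ into $x_i$, so that $d_i=1$. The first assertion is Lemma 1. Below, $C$ denotes constants that depend only on $c$. For $0\le k\le M$ define

$$G_k=\Big(D_N+\sum_{i\le k}x_ix_i^H+\sum_{i>k}\frac{\Theta_i}{1+e_i}\Big)^{-1},\qquad
\Delta_k=\sup_{\|Q\|\le1}\mathbb E\,\Big|\frac1N\operatorname{tr}Q(G_k-T_N)\Big|,$$

with $Q$ deterministic. Then $G_0=T_N$, $\Delta_0=0$ and $G_M=(Y_N+D_N)^{-1}$. Put $\nu=\varepsilon_N+1/N$.

*One exchange.* Fix $k\ge1$ and $\|Q\|\le1$, and write $x,\Theta,e,G$ for $x_k,\Theta_k,e_k,G_{k-1}$. Let $R$ be the inverse obtained by omitting the $k$th summand. It is independent of $x$, and $\|R\|,\|G\|\le c$. The resolvent and Sherman–Morrison identities give

$$G=R-\frac{R\Theta G}{1+e},\qquad G_k=R-\frac{Rxx^HR}{1+e'},\qquad e'=x^HRx\ge0 .\tag{7}$$

In particular, $\|R-G\|\le C/N$. Put $b=\operatorname{tr}\Theta GQR$ and $b'=x^HRQRx$. Since $\operatorname{tr}\Theta\le C$, we have $|b|\le C$, and so

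$$|\operatorname{tr}Q(G_k-G)|=\Big|\frac b{1+e}-\frac{b'}{1+e'}\Big|\le|b'-b|+C|e'-e| .\tag{8}$$

Using $e=\operatorname{tr}\Theta T_N$, we split

$$\begin{aligned}
b'-b&=[x^HRQRx-\operatorname{tr}\Theta RQR]+\operatorname{tr}\Theta(R-G)QR,\\
e'-e&=[x^HRx-\operatorname{tr}\Theta R]+\operatorname{tr}\Theta(R-G)+\operatorname{tr}\Theta(G-T_N).
\end{aligned}$$

Conditioning on $R$, each bracket has expected modulus at most $C\varepsilon_N$. The two terms containing $R-G$ have modulus at most $C/N$. The last term has expected modulus at most $C\Delta_{k-1}$, because $N\Theta$ is itself a deterministic matrix of bounded norm.

*The recursion.* Dividing (8) by $N$ and taking the supremum over $Q$, we obtain

$$\Delta_k\le\Delta_{k-1}+\frac CN(\Delta_{k-1}+\nu),\qquad\text{hence}\qquad \Delta_M+\nu\le\Big(1+\frac CN\Big)^M\nu\le \exp(cC)\,\nu .\tag{9}$$

This proves (6) in $L^1$, at the rate $\varepsilon_N+1/N$.

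*Almost sure convergence.* We use McDiarmid's inequality [10]: if a real function $f$ of $M$ independent arguments changes by at most $h$ when one argument changes, then

$$\mathbb P(|f-\mathbb Ef|>a)\le2\exp\big(-2a^2/(Mh^2)\big).\tag{10}$$

Let $R$ now be $G_M$ with one column $x$ omitted. By Sherman–Morrison, the omission changes $\operatorname{tr}Q_NG_M$ by at most $\|Q_N\|\,x^HR^2x/(1+x^HRx)\le c^2$. So (10) applies with $h=2c^2/N$ to the real and imaginary parts of $N^{-1}\operatorname{tr}Q_NG_M$. The bounds are summable in $N$, and the Borel–Cantelli lemma gives (6). ∎

### 5.2. Scope of the hypotheses

**The model of [2] is covered.** There $x_i=\Psi_i\xi_i$, where $\Theta_i=\Psi_i\Psi_i^H$ satisfies (A2) and $\xi_i$ has i.i.d. standardized entries with bounded eighth moments. Independent standardized entries with fourth moments at most $c$ already give (A3). Indeed, $W=\Psi_i^HB\Psi_i$ has rank at most $N$ and norm at most $c/N$, and expanding the square yields

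$$\mathbb E|\xi_i^HW\xi_i-\operatorname{tr}W|^2\le c\sum_j|W_{jj}|^2+2\sum_{j\ne l}|W_{jl}|^2\le(c+2)c^2/N .$$

**The statement in [1] is abbreviated.** It leaves the positivity, the normalization and the column model of [2] implicit, and none of these can simply be dropped. If $D_N=0$ and $M<N$, the inverse does not exist. For the other two, take $M=N$, $d_i=1$ and $D_N=Q_N=I$:

- If $x_i$ is the $i$th basis vector with a random sign, only (A2) fails, and the first term of (6) equals $1/2$.
- If $x_i$ is $N$ times a standard Gaussian vector with probability $N^{-3}$, and zero otherwise, only (A3) fails, and the first term tends to $1$.

In both cases the second term equals $(\sqrt5-1)/2$.

**Complex shifts are covered too.** Although [1] does not need it, [2] allows $D_N=P_0-zI$ with $P_0\succeq0$ and fixed $z\notin[0,\infty)$. Write $-z=\rho\exp(2\mathrm i\phi)$ with $|\phi|<\pi/2$, and let $\mathcal K=\{a-b/z:a,b\ge0\}$. Then (6) holds for every solution of (5) in $\mathcal K^M$. This includes the solution in [2], since Stieltjes transforms of finite measures on $[0,\infty)$ take their value at $z$ in $\mathcal K$.

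To see this, note that every matrix inverted in Section 5.1 now has the form $P-z(I+P')$ with $P,P'\succeq0$. Its inverse $R$ therefore satisfies

$$x^HRx\in\mathcal K,\qquad \operatorname{Re}\big(\exp(\mathrm i\phi)\,x^HRx\big)\ge\rho\cos\phi\,\max\{\|Rx\|_2^2,\|R^Hx\|_2^2\}.$$

Thus $\|R\|$ and $\|Rx\|_2\|R^Hx\|_2/|1+x^HRx|$ are at most $1/(\rho\cos\phi)$. Also $|1+w|\ge\cos\phi$ for $w\in\mathcal K$. These bounds replace every use of positivity in the proof of (6), with constants that now depend on $z$.

### 5.3. Optimality of the AMBGAMP variances

**Corollary 1.** *Let the rows of $A$ be independent, with diagonal second moment matrices $\Theta_k$, and satisfy (A2) and (A3). Let $M\le cN$, $\sigma_{xi}^2\le c$ and $\sigma_{vk}^2\ge1/c$. For deterministic $Q_N$ with $\|Q_N\|\le c$, the limit $\tau_x$ of (1) satisfies $N^{-1}\operatorname{tr}Q_N(D(\tau_x)-\Sigma)\to0$ almost surely.*

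*Proof.* Let $(\bar\tau_x,\bar\tau_s)$ be the limit of (1) with $\bar S=\mathbb ES$ in place of $S$. Its entries are deterministic and at most $c$. By (4), $D(\bar\tau_x)$ is the matrix $T_N$ that Theorem 1 associates with $\Sigma$. It remains to show that $f=\|\tau_x-\bar\tau_x\|_1/N\to0$.

For any nonnegative $S$, the limit of (1) satisfies

$$\tau_{xi}/\sigma_{xi}^2+\sum_kS_{ki}\tau_{sk}\tau_{xi}=1,\qquad \sigma_{vk}^2\tau_{sk}+\sum_iS_{ki}\tau_{sk}\tau_{xi}=1 .$$

Subtract the same equations for another nonnegative matrix $S'$. Multiply the differences by $\operatorname{sgn}(\tau_{xi}-\tau'_{xi})$ and $\operatorname{sgn}(\tau_{sk}-\tau'_{sk})$ respectively, and add them all. Each term $S_{ki}(\tau_{sk}\tau_{xi}-\tau'_{sk}\tau'_{xi})$ is multiplied by the sum of the two signs, so its contribution is nonnegative. Hence

$$c^{-1}\|\tau_x-\tau_x'\|_1\le\|\tau_x'.(S-S')^T\tau_s'\|_1+\|\tau_s'.(S-S')\tau_x'\|_1 .\tag{11}$$

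If $S$ is $S'$ with row $k$ set to zero, the right side is $2\tau'_{sk}(S'\tau'_x)_k\le2$. So (10) applies to $f$ with $h=4c/N$, and it suffices to prove $\mathbb Ef\to0$.

Take $S'=\bar S$ in (11), and let $\zeta_k$ be row $k$ of $S-\bar S$, written as a column. By (A3), $\mathbb E|w^T\zeta_k|\le\varepsilon_N\|w\|_\infty$ for deterministic $w$. The second term of (11) thus has mean at most $CN\varepsilon_N$.

For the first term we truncate, much as in [4]. Khintchine's inequality states that $\|\zeta\|_2\le2\,\mathbb E_w|w^T\zeta|$ for independent uniform signs $w_i$. It gives $\mathbb E\|\zeta_k\|_2\le2\varepsilon_N$. Moreover, $\|\zeta_k\|_1\le|\mathbf 1^T\zeta_k|+2c$. Let $\zeta_k'=\zeta_k$ if $\|\zeta_k\|_2\le1$ and $\zeta_k'=0$ otherwise, and put $\zeta_k''=\zeta_k-\zeta_k'$. Then $\mathbb E\|\zeta_k'\|_2^2\le2\varepsilon_N$ and $\mathbb E\|\zeta_k''\|_1\le C\varepsilon_N$. Centering both parts and using independence,

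$$\mathbb E\Big\|\sum_k\bar\tau_{sk}\zeta_k\Big\|_1\le c\Big(N\sum_k\mathbb E\|\zeta_k'\|_2^2\Big)^{1/2}+2c\sum_k\mathbb E\|\zeta_k''\|_1\le CN(\sqrt{\varepsilon_N}+\varepsilon_N).$$

Therefore $\mathbb Ef\to0$. ∎

## 6. DIVERGENCE AND CONVERGENCE OF THE MEANS

### 6.1. The exact update can diverge

In [1, (57)–(62)], the Jacobian is factored into a diagonal contraction and a matrix with eigenvalues $0$ and $1$. The second factor is not normal, so this does not bound the spectral radius of the product. The conclusion itself fails.

**Proposition 1.** *Let $0<\gamma\le1/140$, $\kappa=(1-\gamma)/\gamma$, and*

$$A=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad\sigma_x^2=(\kappa,1/\kappa)^T,\qquad\sigma_v^2=(1/\kappa,\kappa)^T .$$

*With the exact update and the initialization of Section 2, the variances are constant, but $\hat x^t$ is unbounded for every $y\ne0$.*

*Proof.* By (1), $\tau_r^t=\tau_p^t=\mathbf 1$ and $\tau_x^t=\tau_s^t=(1-\gamma,\gamma)^T$ for all $t\ge1$. With $\Gamma=D(\tau_x)$, the means obey

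$$\begin{aligned}
(I+A^TA)u^t&=\hat x^{t-1}+A^T\hat z^{t-1}, &\hat x^t&=\Gamma(u^t+A^Ts^{t-1}),\\
s^t&=\Gamma(y-Au^t+s^{t-1}), &\hat z^t&=Au^t+s^t-s^{t-1}.
\end{aligned}$$

For large $|\lambda|$ put $U=\sum_{t\ge1}u^t\lambda^{-t}$, $\Omega=\mathbf 1^TU$ and $V=\sum_{t\ge1}\mathbf 1^Ts^{t-1}\lambda^{-t}$. Let $m=\gamma(1-\gamma)$ and $q=\lambda^2-\lambda+m$, and define

$$\alpha=\operatorname{tr}(\lambda I-\Gamma)^{-1}=\frac{2\lambda-1}{q},\qquad\beta=\operatorname{tr}\Gamma(\lambda I-\Gamma)^{-1}=\lambda\alpha-2=\frac{\lambda-2m}{q},$$

$$\ell=(1-\gamma)(\lambda-\gamma)y_1+\gamma(\lambda-1+\gamma)y_2 .$$

After eliminating $\hat x$ and $\hat z$, the recursions become

$$V=\frac{\ell}{(\lambda-1)q}-\beta\Omega,\qquad(\lambda I-\Gamma)U+2(\lambda-1)\Omega\mathbf 1=V\big((\lambda-1)I+\Gamma\big)\mathbf 1 .$$

Apply $\mathbf 1^T(\lambda I-\Gamma)^{-1}$ to the second equation and substitute the first. This gives

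$$\Omega=\frac{(2\lambda^2-2\lambda+1-2m)\,\ell}{(\lambda-1)\,\chi(\lambda)},\tag{12}$$

where

$$\begin{aligned}\chi(\lambda)&=q^2+\lambda(\lambda-1)(2\lambda-1)^2+(\lambda-2m)^2\\&=5\lambda^4-10\lambda^3+(7+2m)\lambda^2-(1+6m)\lambda+5m^2 .\end{aligned}$$

Since $0<m\le1/140$,

$$\chi(0)>0,\qquad\chi(5m^2)\le5m^2(40m^2-6m)<0,\qquad\chi(1/5)=\frac{1-140m}{125}+5m^2>0 .$$

So $\chi$ has two positive roots with product less than $m^2$. All four roots have product $m^2$, hence some root $\lambda_*$ has $|\lambda_*|>1$. It is not real, because the first expression for $\chi$ is positive on $\mathbb R\setminus[0,1]$.

The quadratic in the numerator of (12) has its roots inside the unit disk, and $\ell$ is a nonzero real polynomial of degree at most one. Thus $\lambda_*$ is a pole of $\Omega$. The transform of $\mathbf 1^Tr^t$ is

$$\Omega+2V=\frac{\lambda^2-3\lambda+5m}{q}\,\Omega+\frac{2\ell}{(\lambda-1)q}.$$

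It has the same pole, since $q$ and $\lambda^2-3\lambda+5m$ have only real roots. A bounded sequence has a transform analytic in $|\lambda|>1$. Hence $r^t$ and $\hat x^t=\Gamma r^t$ are unbounded. ∎

### 6.2. Two convergent modifications

**Proposition 2.** *Let $A$ have no zero row or column.*

*(a) In the Gaussian case, run (1) and (2) with gradient updates such that $\eta^t\to\eta\in(0,2/\|\mathcal H\|]$, where $\mathcal H=\lim\mathcal H^t$. One such choice is $\eta^t=2/\operatorname{tr}\mathcal H^t$. Then $\hat x^t$ converges to (3).*

*(b) Freeze $\tau_r,\tau_p>0$, and let the denoisers have derivatives in $[\delta,1-\delta]$ for some $\delta>0$. Use the exact update, but compute $u^{t+1}$ before $s^t$ and set $s^t=s^{t-1}+(\hat z^t-Au^{t+1})./\tau_p$. Then the means converge geometrically to a unique fixed point, which gives (3) in the Gaussian case.*

The reordering in (b) restores the Alternating Direction Method of Multipliers. That part is therefore the Douglas–Rachford argument of Lions and Mercier [11], and is close to the inner loop result for ADMM-GAMP [12].

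*Proof.* Using the limiting or frozen variances, divide $u,r,\hat x$ entrywise by $\sqrt{\tau_r}$, divide $p,\hat z$ by $\sqrt{\tau_p}$, and multiply $s$ by $\sqrt{\tau_p}$. Replace $A$ by $D(\tau_p)^{-1/2}AD(\tau_r)^{1/2}$.

(a) The state $(u,\hat x,\hat z,s)$ follows an affine recursion whose coefficients converge, by Section 4. It suffices to show that the limiting linear part has spectral radius below one. The maps are then eventually uniform contractions in a suitable norm, so the state tends to the fixed point of the limiting map, which Section 3 identifies.

Let $\Lambda=D(\tau_r)/\eta$, $\Gamma=D(\tau_x./\tau_r)$ and $K=D(\tau_p.\tau_s)$. The diagonal entries of $\Gamma$ and $K$ lie in $(0,1)$, and the step condition says that $I+A^TA\preceq2\Lambda$. An eigenvector with eigenvalue $|\lambda|\ge1$ would satisfy

$$\begin{aligned}
(\lambda-1)\Lambda u&=\hat x-u+A^T(\hat z-Au), &\hat x&=\Gamma(u+A^Ts/\lambda),\\
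\hat z-Au&=(1-1/\lambda)s, &s&=K(s/\lambda-Au).
\end{aligned}$$

Here $u\ne0$, since otherwise all components vanish. Elimination gives $s/\lambda=-K(\lambda I-K)^{-1}Au$ and

$$\big((\lambda-1)\Lambda+I-\Gamma\big)u=\big((\lambda-1)I+\Gamma\big)A^Ts/\lambda .$$

Put $h_i=1-\Gamma_{ii}$. Multiplying by $u^H((\lambda-1)I+\Gamma)^{-1}$, we find

$$\sum_ia_i|u_i|^2+\sum_kb_k|(Au)_k|^2=0,\qquad a_i=\frac{(\lambda-1)\Lambda_{ii}+h_i}{\lambda-h_i},\quad b_k=\frac{K_{kk}}{\lambda-K_{kk}} .\tag{13}$$

This is impossible in each of three cases.

- If $\lambda\ge1$, all coefficients are positive.
- If $\lambda\le-1$, then $a_i>\Lambda_{ii}-\frac12$ and $b_k>-\frac12$. The sum exceeds $u^H(\Lambda-\frac12(I+A^TA))u\ge0$.
- Otherwise, by conjugation, assume $\operatorname{Im}\lambda>0$. Put $\theta=\arg\lambda$ and $\varphi=\arg(\lambda-1)$. All denominators in (13) have argument in $(\theta,\varphi)$, and all numerators have argument in $[0,\varphi)$. So all coefficients have argument in $(-\varphi,\varphi-\theta)$. In the triangle with vertices $0,1,\lambda$, the angles $\varphi-\theta$ and $\pi-\varphi$ face sides of lengths $1$ and $|\lambda|\ge1$. Hence $2\varphi-\theta\le\pi$, and the coefficients lie in one open half-plane whose boundary passes through $0$.

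(b) Let

$$B=\begin{bmatrix}I\\A\end{bmatrix},\qquad E=\begin{bmatrix}A^T\\-I\end{bmatrix}.$$

Their ranges are orthogonal complements. Let $P$ be the orthogonal projection onto the range of $B$. The denoiser input is $w^t=(r^t;p^t)=Bu^t+Es^{t-1}$, and we write $\psi(w^t)=(\hat x^t;\hat z^t)$.

The exact update gives $Bu^{t+1}=P\psi(w^t)$. The residual $(I-P)\psi(w^t)$ lies in the range of $E$ and has lower block $s^t-s^{t-1}$, so it equals $-E(s^t-s^{t-1})$. Therefore

$$w^{t+1}=\tfrac12w^t+(2P-I)\big(\psi(w^t)-\tfrac12w^t\big).$$

The matrix $2P-I$ is orthogonal, and $w\mapsto\psi(w)-w/2$ is $(\frac12-\delta)$-Lipschitz. So the update is a contraction with factor $1-\delta$. Since $w^t$ determines $u^t$ and $s^{t-1}$, all the means converge. The reordering does not change the fixed point equations, so Section 3 applies in the Gaussian case. ∎

## 7. CONCLUDING REMARKS

Under (A1)–(A3), the deterministic equivalent follows from the single recursion (9). The fixed point equations enter that estimate only through the identity $e_k=\operatorname{tr}\Theta_kT_N$. The price is a constant that grows exponentially in a power of $c$, so the argument is not suited to vanishing regularization.

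The Gaussian variance results of [1] hold under the hypotheses given here, whereas its mean convergence claim for the exact update does not. Proposition 1 does not concern the line search version, and Proposition 2(a) covers it only when its steps converge to a value in the stated range. Whether that version always converges is left open.

## 8. REFERENCES

[1] C. K. Thomas, Z. Zhao, and D. Slock, "Towards Convergent Approximate Message Passing by Alternating Constrained Minimization of Bethe Free Energy," in *IEEE Information Theory Workshop*, 2023.

[2] S. Wagner, R. Couillet, M. Debbah, and D. Slock, "Large System Analysis of Linear Precoding in Correlated MISO Broadcast Channels under Limited Feedback," *IEEE Trans. Info. Theory*, July 2012.

[3] C. Louart, "Resolvent Convergence under Heterogeneous Second-Moment Profiles and Quadratic-Form Control," arXiv:2109.02644.

[4] P. Yaskov, "A Short Proof of the Marchenko–Pastur Theorem," *C. R. Math.*, vol. 354, pp. 319–322, 2016.

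[5] C. Cheng and A. Montanari, "Dimension Free Ridge Regression," arXiv:2210.08571.

[6] V. A. Marchenko and L. A. Pastur, "Distribution of Eigenvalues for Some Sets of Random Matrices," *Math. USSR-Sbornik*, vol. 1, 1967.

[7] J. W. Lindeberg, "Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung," *Math. Z.*, vol. 15, 1922.

[8] S. Rangan, P. Schniter, A. K. Fletcher, and S. Sarkar, "On the Convergence of Approximate Message Passing with Arbitrary Matrices," arXiv:1402.3210.

[9] R. D. Yates, "A Framework for Uplink Power Control in Cellular Radio Systems," *IEEE J. Sel. Areas Commun.*, vol. 13, 1995.

[10] C. McDiarmid, "On the Method of Bounded Differences," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1989.

[11] P.-L. Lions and B. Mercier, "Splitting Algorithms for the Sum of Two Nonlinear Operators," *SIAM J. Numer. Anal.*, vol. 16, 1979.

[12] S. Rangan, A. K. Fletcher, P. Schniter, and U. S. Kamilov, "Inference for Generalized Linear Models via Alternating Directions and Bethe Free Energy Minimization," *IEEE Trans. Info. Theory*, Jan. 2017.
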